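# WHAT CAN A FINITE KEY INJECT? THE FRESH BUDGET OF A REWRITE UNDER UNIFORM KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rewriter that adds a watermark can inject no more key information than the conditional entropy of its output given its input. For a key of prescribed length, this cap can exceed the optimum by an unbounded amount. We determine the optimum to within $1.414$ nats for every channel on finite alphabets, every input law, and every uniform key on $m\ge2$ values. The rewriter may use private randomness and must reproduce the channel exactly on average over the key. We define an explicit budget $\Phi_m$ and prove that the largest injection lies between $\Phi_m-c_m$ and $\Phi_m$. Both ends are best possible for every $m$. The upper end is attained by all binary-output channels. The worst gap $c_m$ is the value of a random assignment problem, and it converges to $\sum_{d\ge2}\frac{\log d}{d(d-1)}=1.2577\ldots$ nats. It exceeds one nat for all $m\ge16$, so the one-nat gap known for unlimited keys does not carry over. For memoryless rewriting, we obtain the optimum up to a bounded term, uniformly in the lengths of the document and the key.

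> *"The sun will not overstep his measures."* — Heraclitus, tr. John Burnet (1920)

## 1 INTRODUCTION

A model that paraphrases or translates a watermarked document can mark the result with its own key. The new text may then carry information about two secrets. The key-flow theorem of Anonymous (2026, Theorem 1) bounds both amounts through the joint law of the old text $Y$ and the new text $Y'$. In particular, information about the new key is at most the fresh budget $F_A=H(Y'\mid Y)$, where $A$ is the rewriting channel averaged over that key.

Once the upstream scheme and $A$ are fixed, the information retained about the old key is fixed too. Injection is the only quantity left to optimize, and the key-flow theorem does not say how close to $F_A$ it can come. Recent work on channel simulation answers this to within one nat when the key is unlimited (Hill et al., 2026; Flamich et al., 2026; Li, 2026). A deployed key, however, is a string of $b$ random bits. For that resource, Anonymous (2026, Proposition 1) solves one case, the binary symmetric channel with a fair input.

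**What can a finite key inject?** A uniform key on $m$ values supplies probability in units of $1/m$. An output $z$ therefore occupies $mA(z\mid y)$ units, which we call slots. A reader who sees $z$ does not know which slot was used. Without the input, the reader may not even know how many slots there were. We show that this uncertainty about the slot is always lost from the key. The only further loss comes from slots competing for the same key value, and it is bounded by a universal constant.

**Present work.** Alphabets are finite and the new key is uniform, except in Remark 1.

1. **A cap that is attainable up to a constant.** We replace $F_A$ by a budget $\Phi_m\le F_A$ and construct an exact realization of $A$ that injects at least $\Phi_m-c_m$. The constant $c_m$ is optimal for each $m$, and the gap vanishes for binary outputs (Section 3).
2. **The size of the constant.** We prove that $c_m<1.414$ for all $m$ and that $c_m\to1.2577\ldots$, with an explicit rate (Section 4).
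3. **Long documents.** For a fixed memoryless source and channel, we find the optimal injection up to $O(1)$ at every key length. For nonsingular channels, the coefficient of $\log n$ moves from $0$ to $-1/2$ as the key length passes the fresh budget (Section 5).

## 2 RELATED WORK

With an unrestricted key, maximizing injection is a perfect-privacy problem (Rassouli & Gündüz, 2023). It is equivalent to minimizing $H(Y'\mid K_2)$ in the strong functional representation lemma (Li & El Gamal, 2018). That minimum is at least the functional information $I_{\mathrm F}$ (Li & El Gamal, 2018; Flamich et al., 2025) and at most $I_{\mathrm F}+1$ nats (Hill et al., 2026; Flamich et al., 2026). Li (2026) refines the upper bound and finds the optimal constant term among bounds that depend only on mutual information. These are the closest results to ours, and their constructions use unlimited shared randomness. Our budget is a quantized form of functional information. The new content is achievability at every key size and the optimal gap.

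When the input is constant, the problem is minimum-entropy coupling, for which smaller additive guarantees are known (Cicalese et al., 2019; Compton et al., 2023). Schroeder de Witt et al. (2023) apply it to steganography. Coupling separately for each input controls $I(K_2;Y'\mid Y)$, whereas our reader does not see $Y$. Cuff (2013) and Yu & Tan (2020) study limited shared randomness at the level of asymptotic rates.

Our construction uses minimum-cost matchings, as Weaver & Heule (2020) do for minimal perfect hashing. To evaluate its cost we use an identity of Xu (2026) between random assignment and transport to Dirichlet weights. The distribution that determines the limiting constant is the ideal soliton distribution of Luby (2002).

## 3 THE FRESH BUDGET OF A FINITE KEY

We use the model of Anonymous (2026), with the instruction fixed. Logarithms are natural and $[m]=\{1,\dots,m\}$, where $m\ge2$. The input $Y\sim p$ may depend on an upstream key $K_1$.

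**Definition 1** (Realization with a uniform key)**.** A *realization* of a channel $A$ is a family of channels $G_1,\dots,G_m$ with $\frac1m\sum_kG_k=A$. The key $K_2$ is uniform on $[m]$ and independent of $(K_1,Y)$. Given $(K_1,K_2,Y)$, the output $Y'$ has law $G_{K_2}(\cdot\mid Y)$. Write
$$C_{\rm inj}=I(K_2;Y'),\quad R_{\rm ret}=I(K_1;Y'),\quad F_A=H(Y'\mid Y),\quad M_A=I(Y;Y').$$
Let $J_m=J_m(p,A)$ be the maximum of $C_{\rm inj}$ over realizations. It exists by compactness.

**Definition 2** (Slots and the finite-key budget)**.** A *slot* is a pair $(z,j)$ of an output and an index $j\in[m]$. Its load on input $y$ is
$$a_y(z,j)=\min\{1,\,(mA(z\mid y)-j+1)_+\}.$$
Define the *slot index* $N$ by $\Pr[Y=y,Y'=z,N=j]=p(y)a_y(z,j)/m$. The *finite-key budget* and the *truncated fresh budget* are
$$\Phi_m=\log m-H(N\mid Y'),\qquad F_A^{(m)}=\mathbb E\min\{\log m,\,-\log A(Y'\mid Y)\}.\tag{1}$$

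Both are computed from $(p,A)$ without optimization. The next quantity depends on $m$ alone.

**Definition 3** (Matching constant)**.** A *length vector* is an $\ell\in[0,\infty)^m$ with $\sum_ke^{-\ell(k)}\le1$. For an integrable law $\nu$ on $\mathbb R^m$, draw $\ell_1,\dots,\ell_m$ independently from $\nu$ and put
$$\operatorname{cost}(\nu)=\frac1m\,\mathbb E\min_{\pi}\sum_{i=1}^m\ell_i(\pi(i)),\tag{2}$$
where $\pi$ ranges over permutations of $[m]$. Let $c_m$ be the infimum of $\operatorname{cost}(\nu)$ over integrable laws on length vectors.

**Theorem 1** (Key flow with a finite key)**.** *Fix $m\ge2$. Input laws and channels below are on arbitrary finite alphabets.*

*(i) Every realization satisfies*
$$C_{\rm inj}\le\Phi_m\le F_A^{(m)}\le\min\{F_A,\log m\}.\tag{3}$$

*(ii) For every $(p,A)$, some realization satisfies*
$$C_{\rm inj}\ge\Phi_m-c_m.\tag{4}$$

*(iii) Both bounds on $C_{\rm inj}$ are sharp: $J_m=\Phi_m$ whenever the output alphabet has two letters, and*
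$$\sup_{p,A}\,(\Phi_m-J_m)=c_m.\tag{5}$$

Part (i) is a majorization argument: no $r$ keys can carry more of an output's probability than its first $r$ slots (Section A.1). For part (ii), a fixed public table gives each slot a length vector. The rewriter samples $m$ distinct slots according to their loads, matches them to the keys at minimum total length, and emits the output matched to its key. Since the matching is a bijection, the averaged channel is exactly $A$ for every table (Section A.2). A channel that picks one entry from a random list of $m$ candidates forces every realization to solve such a matching problem, which gives (5) (Section A.3).

All realizations of $A$ have the same $R_{\rm ret}$, so the retention statements of the original key-flow theorem apply unchanged. Since $G_k\le mA$, a realization also obeys every hard task constraint that $A$ obeys. The binary case of (iii) extends Proposition 1 of Anonymous (2026) to all input alphabets, input laws, binary-output channels, and values of $m$.

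To compare with unlimited keys, let $U$ be an independent uniform variable on $(0,1)$. We may take $N=\lceil mUA(Y'\mid Y)\rceil$. The cap given by functional information is $H(Y')-I_{\mathrm F}=-h(UA(Y'\mid Y)\mid Y')$, where $h$ is differential entropy. Hence $\Phi_m$ never exceeds that cap, and it converges to it for a fixed channel as $m\to\infty$.

**Remark 1** (Other key laws)**.** An independent key with any law on at most $m$ values injects at most $J_m+\log2$ (Section A.1). A nonuniform law therefore gains at most one bit.

## 4 WHAT MATCHING COSTS

Constant length vectors give only $c_m\le\log m$. The next theorem shows that $c_m$ is bounded and identifies its limit. Let $\gamma$ be Euler's constant, and put
$$s_m=\sum_{d=2}^m\frac{\log d}{d(d-1)},\qquad c_*=\lim_{m\to\infty}s_m=1.2577\ldots$$

**Theorem 2** (The matching constant)**.** *For every $m\ge2$,*
$$s_m\le c_m\le s_m+\frac{1+\frac32\log m}{\sqrt m},\tag{6}$$
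*and*
$$c_m\le2+\log\pi-3\gamma<1.414.\tag{7}$$
*In particular, $c_m\to c_*$.*

For a 63-bit key, (6) places $c_m$ within $3\times10^{-8}$ of $c_*$, which is about $1.81$ bits. Also $s_{16}>1.02$. For every key of at least four bits, some channel thus has a gap above the one nat that suffices with unlimited keys. The offending channel depends on $m$, so the two results are consistent.

The proof first converts (2) into the problem of sampling a key from a uniformly random probability vector $\Theta$ (Lemma 1). We then draw a random set $B$ of keys, with soliton-distributed size, and choose its member with the largest weight in $\Theta$. This selects each rank with exactly the mean weight of that rank (Lemma 2). Naming a member of $B$ costs $\mathbb E\log|B|=s_m$, and correcting the fluctuations of $\Theta$ gives the upper bound in (6). The same selection rule, applied to Gumbel variables, gives a dual certificate for the lower bound (Section A.4).

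## 5 WHAT A LONG DOCUMENT CARRIES

Up to a constant, the slot entropy depends only on the order of magnitude of the number of slots. Define
$$W=\lceil\log_2(mA(Y'\mid Y))\rceil,\qquad W_+=\max\{W,0\}.$$

**Proposition 1** (Truncation and unknown scale)**.** *For every $(p,A)$ on finite alphabets and every $m\ge2$,*
$$\big|J_m-F_A^{(m)}+H(W_+\mid Y')\big|\le2.11.\tag{8}$$
*Consequently, $F_A^{(m)}-\log(1+M_A)-6\le J_m\le F_A^{(m)}$.*

Call $(p,A)$ *singular* if $A(Y'\mid Y)$ is almost surely a function of $Y'$. The entropy term in (8) then vanishes. One example is resampling $Y$ conditionally on a task statistic $T=T(Y)$. This channel preserves the text law and attains the least possible retention $I(K_1;T)$ among rewrites that preserve $T$ (Anonymous, 2026, Theorem 2). By (8), the same rewrite can simultaneously inject at least
$$\mathbb E\min\{\log m,\,-\log P_{Y\mid T}(Y\mid T)\}-2.11$$
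nats about a new key.

**Theorem 3** (Memoryless rewriting)**.** *Fix $(p,A)$ on finite alphabets. Let $(Y_i,Y_i')$ be independent copies of $(Y,Y')$, and put $S_n=-\sum_{i\le n}\log A(Y_i'\mid Y_i)$. Set $\sigma=0$ if $(p,A)$ is singular and $\sigma=1$ otherwise. Then*
$$J_m(p^{\otimes n},A^{\otimes n})=\mathbb E\min\{\log m,S_n\}-\frac\sigma2\Pr[S_n<\log m]\log n+O(1).\tag{9}$$
*If $V=\operatorname{Var}(S_1)>0$, write $\log m=nF_A+\tau\sqrt{nV}$ and let $\mathcal N$ be standard normal. Then*
$$J_m(p^{\otimes n},A^{\otimes n})=nF_A-\sqrt{nV}\;\mathbb E(\mathcal N-\tau)_+-\frac\sigma2\Pr[\mathcal N\le\tau]\log n+O(1).\tag{10}$$
*Both error terms are bounded by a constant depending only on $(p,A)$, for all $n\ge1$ and $m\ge2$.*

For example, give a nonsingular channel a key with $\log m=nF_A+O(1)$. Its best injection is
$$nF_A-\sqrt{nV/(2\pi)}-\tfrac14\log n+O(1).$$
The fresh budget, the key entropy, and the unlimited-key optimum all overstate this by order $\sqrt n$. As $\tau\to\infty$, (10) recovers the $\frac12\log n$ redundancy of unlimited-key simulation (Sriramu & Wagner, 2024; Flamich et al., 2025).

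## 6 DISCUSSION

A finite uniform key falls short of the fresh budget for three reasons. Surprisal beyond $\log m$ cannot be used. The reader does not know how many slots the output occupied. Slots also compete for keys. The budget $\Phi_m$ accounts for the first two effects, which can grow with the document. The third costs at most $c_m$, whatever the document length.

### 6.1 Limitations

The construction acts on whole documents and solves a matching of size $m$, so it is not an efficient sampler for long keys. Its guarantee concerns mutual information, and we make no claim about a particular detector. The constant $c_m$ is optimal as a gap to $\Phi_m$; individual channels can have smaller gaps. We have no closed form for $c_m$ at general finite $m$, and we do not know whether $c_m\le c_*$ always holds.

**Appendix roadmap.** Sections A.1 to A.3 prove Theorem 1. Section A.4 proves Theorem 2 using an assignment identity, which is proved in Section A.5. Sections A.6 and A.7 prove Proposition 1 and Theorem 3.

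## A PROOFS

We use $C_{\rm inj}=\log m-H(K_2\mid Y')$ throughout, together with
$$\sum_{j\le r}a_y(z,j)=\min\{r,\,mA(z\mid y)\},\qquad r\in[m].\tag{11}$$

### A.1 Proof of Theorem 1: the cap

Fix an output $z$ of positive probability and a set $I$ of $r$ keys. The numbers $G_k(z\mid y)$ lie in $[0,1]$ and sum over $k$ to $mA(z\mid y)$. By (11),
$$\Pr[K_2\in I,Y'=z]\le\frac1m\sum_yp(y)\min\{r,mA(z\mid y)\}=\Pr[N\le r,Y'=z].$$
Thus the law of $N$ given $Y'=z$ majorizes that of $K_2$. Entropy is Schur concave, so $H(K_2\mid Y')\ge H(N\mid Y')$. This gives $C_{\rm inj}\le\Phi_m$.

Given $(Y,Y')=(y,z)$, each value of $N$ has probability at most $\min\{1,1/(mA(z\mid y))\}$. Hence
$$H(N\mid Y')\ge H(N\mid Y,Y')\ge\mathbb E\big(\log(mA(Y'\mid Y))\big)_+=\log m-F_A^{(m)}.\tag{12}$$
This is $\Phi_m\le F_A^{(m)}$. The last inequality in (3) follows from (1). □

**Proof of Remark 1.** Generate the given key $K$ from a uniform $U\in(0,1)$ by a partition into at most $m$ intervals. Put $K_2=\lceil mU\rceil$. Treating the rest of $U$ as private randomness gives a realization with the uniform key $K_2$. The two partitions have a common refinement with fewer than $2m$ intervals, so a cell of $K_2$ meets fewer than two cells of $K$ on average. Jensen's inequality gives $H(K\mid K_2)\le\log2$. Therefore $I(K;Y')\le I(K_2;Y')+\log2$. □

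### A.2 Proof of Theorem 1: the construction

**Sampling slots.** For each $y$, the loads $a_y(t)$ of the slots $t$ lie in $[0,1]$ and sum to $m$. A vector with these properties that has one fractional coordinate has at least two, and so is not an extreme point of the set of such vectors. Hence $a_y$ is a mixture of indicators of $m$-element sets. We can therefore fix a law for a random $m$-element set $Q_y$ of slots with
$$\Pr[t\in Q_y]=a_y(t).$$
Systematic sampling (Madow, 1949) is one way to do this.

**Matching slots to keys.** Fix a table $(\ell_t)$ of length vectors, one per slot. For each $m$-element set $Q$, choose a bijection $f_Q:[m]\to Q$ minimizing $\sum_k\ell_{f_Q(k)}(k)$. On input $y$ with key $k$, the rewriter privately draws $Q_y$, sets $(Y',N)=f_{Q_y}(k)$, and emits $Y'$.

A uniform key selects a uniform member of $Q_y$. Slot $t$ therefore has conditional probability $a_y(t)/m$. For every table, this is a realization of $A$, and $(Y,Y',N)$ has the law in Definition 2.

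**Choosing the table.** Since $\sum_ke^{-\ell_t(k)}\le1$, Gibbs' inequality gives
$$H(K_2\mid Y',N)\le\mathbb E\,\ell_{(Y',N)}(K_2)=\frac1m\,\mathbb E\sum_k\ell_{f_{Q_Y}(k)}(k).\tag{13}$$
Now draw the entries of the table independently from an integrable law $\nu$ on length vectors. The set $Q_Y$ is independent of the table and has $m$ distinct members. The right side of (13) therefore averages to $\operatorname{cost}(\nu)$. Fix a table for which it is at most this average. Then
$$H(K_2\mid Y')\le H(N\mid Y')+H(K_2\mid Y',N)\le H(N\mid Y')+\operatorname{cost}(\nu).$$
Thus $J_m\ge\Phi_m-\operatorname{cost}(\nu)$. Taking the infimum over $\nu$ proves (4), since $J_m$ is attained. □

### A.3 Proof of Theorem 1: sharpness

**Binary outputs.** Set
$$G_k(0\mid y)=a_y(0,k),\qquad G_k(1\mid y)=a_y(1,m+1-k).$$
With $x=mA(0\mid y)-k+1$, these are $x$ and $1-x$ clipped to $[0,1]$, so they sum to one. By (11) the channels average to $A$. Given either output, the law of $K_2$ is a relabeling of the law of $N$. Hence $C_{\rm inj}=\Phi_m$. This is the threshold sampler that is optimal for binary outputs with unlimited keys (Li & El Gamal, 2018; Flamich et al., 2026), with its seed quantized to $m$ values.

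**The worst case.** Let $Y=(V_1,\dots,V_m)$ have independent uniform entries in $[L]$. Let $A$ output the entry at a uniformly chosen position. Given any realization, define
$$D_y(i,k)=\frac{G_k(y_i\mid y)}{|\{i':y_{i'}=y_i\}|}.$$
The rows of $D_y$ sum to one because $\sum_kG_k=mA$. Its columns sum to one because $G_k(\cdot\mid y)$ is supported on the entries of $y$.

For $0<\varepsilon<1$, define the length vectors
$$\ell_z(k)=-\log\big((1-\varepsilon)\Pr[K_2=k\mid Y'=z]+\varepsilon/m\big).$$
By Birkhoff's theorem, $D_y$ is a mixture of permutation matrices. Therefore
$$\begin{aligned}H(K_2\mid Y')-\log(1-\varepsilon)&\ge\mathbb E\,\ell_{Y'}(K_2)=\frac1m\,\mathbb E\sum_{i,k}D_Y(i,k)\,\ell_{V_i}(k)\\&\ge\frac1m\,\mathbb E\min_\pi\sum_i\ell_{V_i}(\pi(i))\ \ge\ c_m.\end{aligned}$$
The last step holds because the vectors $\ell_{V_i}$ are independent and identically distributed. Letting $\varepsilon\to0$ gives $J_m\le\log m-c_m$ for every $L$.

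The index $N$ equals $1$ unless the selected entry is repeated in $Y$, which has probability at most $(m-1)/L$. Since $N\in[m]$, we get $H(N)\to0$ and $\Phi_m\to\log m$ as $L\to\infty$. Together with (4), this proves (5). □

### A.4 Proof of Theorem 2

Let $\Theta$ be uniform on the simplex of probability vectors on $[m]$. For a probability vector $\theta$, let $\mathsf T_\nu(\theta)$ be the infimum of $\mathbb E\,\ell(K)$ over couplings of $\ell\sim\nu$ with $K\sim\theta$.

**Lemma 1** (Assignment and transport; Xu, 2026, Section 2)**.** *For every integrable law $\nu$ on $\mathbb R^m$, we have $\operatorname{cost}(\nu)=\mathbb E\,\mathsf T_\nu(\Theta)$.*

Section A.5 gives a proof for completeness.

Let $B\subseteq[m]$ be a random set that is uniform given its size, with the ideal soliton size distribution
$$\Pr[|B|=1]=\frac1m,\qquad\Pr[|B|=d]=\frac1{d(d-1)}\quad(2\le d\le m).$$
Then $\mathbb E\log|B|=s_m$. Put
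$$v_j=\frac1m\sum_{i=m-j+1}^m\frac1i.$$
For $x\in\mathbb R^m$ with distinct coordinates, let $v(x)$ be the vector with entry $v_j$ at the position of the $j$th smallest coordinate $x_{(j)}$.

**Lemma 2** (Soliton selection)**.** *For every such $x$, the index $\arg\max_{k\in B}x_k$ has law $v(x)$. Moreover,*
$$\mathbb E\,\Theta_{(j)}=v_j,\qquad\mathbb E\,\mathrm{TV}(\Theta,v(\Theta))\le m^{-1/2}.$$

*Proof.* Given $|B|=d$, rank $j$ is selected with probability $\binom{j-1}{d-1}/\binom md$. With $r=d-1$, its total probability is
$$\frac1m\left[\frac1m+\sum_{r=1}^{j-1}\frac{\binom{j-1}r}{r\binom{m-1}r}\right].$$
Substitute $1/\big(r\binom{m-1}r\big)=\int_0^1t^{r-1}(1-t)^{m-1-r}\,dt$. By the binomial theorem, the inner sum is
$$\int_0^1(1-t)^{m-j}\,\frac{1-(1-t)^{j-1}}t\,dt=\sum_{i=m-j+1}^{m-1}\frac1i.$$
The total is $v_j$.

Next write $\Theta=\xi/\sum_k\xi_k$ with independent unit exponentials $\xi_k$. Their sum has mean $m$ and is independent of $\Theta$, so $\mathbb E[\xi_{(j)}\mid\Theta]=m\Theta_{(j)}$. By memorylessness, $\xi_{(j)}$ is a sum of independent exponentials of rates $m,m-1,\dots,m-j+1$. Hence $\mathbb E\,\Theta_{(j)}=v_j$, and
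$$m^2\operatorname{Var}\Theta_{(j)}\le\operatorname{Var}\xi_{(j)}=\sum_{i=m-j+1}^m\frac1{i^2}\le\frac1{m-j+1/2}.$$
It follows that
$$\mathbb E\,\mathrm{TV}(\Theta,v(\Theta))\le\frac1{2m}\sum_{i=1}^m(i-\tfrac12)^{-1/2}\le\frac1{2m}\int_0^mt^{-1/2}\,dt=m^{-1/2}.\qquad\square$$

**The lower bound in (6).** Let $\nu$ be an integrable law on length vectors. For any $g\in\mathbb R^m$ we have $\ell(K)\ge g_K-\max_k(g_k-\ell(k))$, so
$$\mathsf T_\nu(\theta)\ge\theta\cdot g-\int\max_k\,(g_k-\ell(k))\,d\nu(\ell).\tag{14}$$
Let $\Gamma$ have independent coordinates with distribution function $\exp(-e^{-x})$. Multiplying distribution functions shows that, for every length vector,
$$\mathbb E\max_k(\Gamma_k-\ell(k))=\gamma+\log\sum_ke^{-\ell(k)}\le\gamma.$$

Couple $\Theta$ and $\Gamma$ by drawing their order statistics independently and arranging both by the same independent uniform permutation. Both marginal laws are preserved, and $\mathbb E[\Theta\mid\Gamma]=v(\Gamma)$. With $B$ independent of $\Gamma$, Lemma 2 gives
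$$\mathbb E[\Theta\cdot\Gamma]=\mathbb E[v(\Gamma)\cdot\Gamma]=\mathbb E\max_{k\in B}\Gamma_k=\gamma+\mathbb E\log|B|=\gamma+s_m.$$
Average (14) at $(\theta,g)=(\Theta,\Gamma)$ and apply Lemma 1. This gives $\operatorname{cost}(\nu)\ge s_m$.

**The upper bound in (6).** For $m=2$ it follows from $c_2\le\log2$. For $m\ge3$, put $\varepsilon=m^{-1/2}$ and let $\nu$ be the law of the length vector
$$\ell_B(k)=-\log\left((1-\varepsilon)\frac{\mathbf 1\{k\in B\}}{|B|}+\frac\varepsilon m\right).$$
Given $\Theta=\theta$, draw $B$ independently and set $K'=\arg\max_{k\in B}\theta_k$. By Lemma 2, $K'\sim v(\theta)$. A maximal coupling produces $K\sim\theta$ that differs from $K'$ with probability $\mathrm{TV}(\theta,v(\theta))$. After averaging over $\Theta$, we have $\eta:=\Pr[K\notin B]\le\varepsilon$. Lemma 1 gives
$$\operatorname{cost}(\nu)\le\mathbb E\,\ell_B(K)\le s_m+(1-\eta)\log\frac1{1-\varepsilon}+\eta\log\frac m\varepsilon.$$
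The right side increases with $\eta$, because $m(1-\varepsilon)\ge\varepsilon$ for $m\ge3$. Replace $\eta$ by $\varepsilon$ and use $-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$. The result is $s_m+\varepsilon(1+\frac32\log m)$.

**The uniform bound (7).** With independent unit exponentials $\xi_k$, let $\nu$ be the law of the length vector
$$\ell(k)=2\log\xi_k+\log\sum_i\xi_i^{-2}.$$
We couple it to $\theta$ by the exponential race $K=\arg\min_k\xi_k/\theta_k$, as in Li & El Gamal (2018). Then $K\sim\theta$, and $\xi_K/\theta_K$ is a unit exponential. Thus $\mathbb E\log\xi_K=-\gamma-H(\theta)$, and Lemma 1 gives
$$c_m\le-2\gamma-2\,\mathbb EH(\Theta)+\mathbb E\log\sum_i\xi_i^{-2},\tag{15}$$
where $H(\theta)=-\sum_k\theta_k\log\theta_k$. Each $\Theta_k$ is $\mathrm{Beta}(1,m-1)$, so
$$\mathbb EH(\Theta)=\sum_{i=2}^m\frac1i\ge\log m+\gamma-1.$$

For the last term of (15), regard the $\xi_i$ as the first points of $m$ independent unit-rate Poisson processes. Then $\sum_i\xi_i^{-2}\le Z$, where $Z$ sums $t^{-2}$ over all points $t$ of all these processes. The Poisson exponential formula gives
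$$\mathbb Ee^{-\lambda Z}=\exp\left(-m\int_0^\infty(1-e^{-\lambda/t^2})\,dt\right)=e^{-m\sqrt{\pi\lambda}}.$$
A standard normal $\mathcal N$ satisfies $\mathbb Ee^{-\lambda/\mathcal N^2}=e^{-\sqrt{2\lambda}}$ and $\mathbb E\log\mathcal N^2=-\gamma-\log2$. Hence $Z$ has the law of $\pi m^2/(2\mathcal N^2)$, and $\mathbb E\log Z=\log\pi+2\log m+\gamma$. Substituting in (15) gives $c_m\le2+\log\pi-3\gamma$. □

### A.5 Proof of Lemma 1

The argument uses the description of mixed subdivisions of a simplex by spanning trees and their degree vectors (Postnikov, 2009). We derive the facts we need.

**Reduction.** If $\ell\sim\nu$ and $\ell'\sim\nu'$ are coupled, each side of the identity changes by at most $\mathbb E\|\ell-\ell'\|_\infty$ when $\nu$ is replaced by $\nu'$. We may therefore assume $\nu=\sum_{j=1}^L\lambda_j\delta_{\ell_j}$ with all $\lambda_j>0$. Call $j$ a *type*, and give the edge from type $j$ to key $k$ the cost $\ell_j(k)$. After a small perturbation, no cycle of this complete bipartite graph has alternating cost sum zero.

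For $x\in\mathbb R^m$, put $u_j=\min_k(\ell_j(k)-x_k)$ and let $B_j$ be the set of minimizers. Call the edges $(j,k)$ with $k\in B_j$ *tight*. They form a forest, since a tight cycle would have alternating sum zero.

A transport plan supported on tight edges is optimal for its margins, because $\ell_j(k)\ge u_j+x_k$ with equality exactly on those edges. It is also the unique optimum. Any other optimum must use only tight edges, and a forest supports at most one plan with given margins.

Let $\mathcal X$ be the finite set of $x$ with $x_1=0$ whose tight graph is a spanning tree. These correspond to the vertices of the dual polyhedron $\{u_j+x_k\le\ell_j(k),\ x_1=0\}$. By linear programming duality, the optimal plan from $\lambda$ to any $\theta$ is supported on the tree of some $x\in\mathcal X$.

**The transport side.** Write $\Delta(B_j)$ for the probability vectors supported on $B_j$. By the preceding paragraph, the cells
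$$C_x=\sum_j\lambda_j\Delta(B_j),\qquad x\in\mathcal X,$$
cover the simplex. Put $n_j(x)=|B_j|-1$. The tree has $L+m-1$ edges, so $\sum_jn_j(x)=m-1$.

Choose $k_j\in B_j$ for each $j$. The pairs $\{k,k_j\}$ with $k\in B_j\setminus\{k_j\}$ form a spanning tree on $[m]$. The corresponding vectors $e_k-e_{k_j}$ are therefore a basis of the lattice of integer vectors with sum zero. Hence $(\theta^j)_j\mapsto\sum_j\lambda_j\theta^j$ is an affine bijection from $\prod_j\Delta(B_j)$ to $C_x$. Computing volumes in this basis gives
$$\Pr[\Theta\in C_x]=(m-1)!\prod_j\frac{\lambda_j^{n_j(x)}}{n_j(x)!}.\tag{16}$$

At an interior point of $C_x$, the unique optimal plan uses every edge of the tree, and the tree determines $x$. So the cells have disjoint interiors. Given $\Theta\in C_x$, each $\theta^j$ is uniform on $\Delta(B_j)$. Writing $\bar\ell_j(x)$ for the average of $\ell_j$ over $B_j$, we obtain
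$$\mathbb E\,\mathsf T_\nu(\Theta)=\sum_{x\in\mathcal X}\Pr[\Theta\in C_x]\sum_j\lambda_j\bar\ell_j(x).\tag{17}$$

**The assignment side.** Root the tree of $x$ at a key $k$, and give each type its children. This assigns $n_j(x)$ copies of each type $j$ to the keys other than $k$. It uses tight edges, so it is optimal, and its cost is
$$\sum_jn_j(x)u_j+\sum_{k'}x_{k'}-x_k.$$
An optimal cost depends only on the counts $n(x)$ and on $k$. Thus $n(x)$ determines every difference $x_k-x_1$, and the map $x\mapsto n(x)$ is injective. The numbers (16) are multinomial probabilities and sum to one. Every count vector of $m-1$ draws from $\lambda$ therefore equals $n(x)$ for exactly one $x$.

Now draw $m$ rows from $\nu$ and choose an optimal assignment uniformly at random. Suppose the first $m-1$ rows have counts $n(x)$ and the last has type $j$. By (16), this has probability $\Pr[\Theta\in C_x]\,\lambda_j$. Root the tree at a key of $B_j$ and give that key to the last row. The resulting plan is tight, so it is the unique optimal plan between types and keys. It gives type $j$ exactly the keys in $B_j$.

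Rows of the same type are interchangeable, so the last row has conditional mean cost $\bar\ell_j(x)$. Its unconditional mean cost is then the right side of (17). By exchangeability of the rows, it also equals $\operatorname{cost}(\nu)$. □

### A.6 Proof of Proposition 1

We use the standard bound $(\mu+1)\log(\mu+1)-\mu\log\mu\le1+\log(1+\mu)$ on the entropy of a nonnegative integer variable with mean at most $\mu$.

**The two-sided estimate.** Put $\Lambda=\log m-F_A^{(m)}$. We have $N\le2^{W_+}$ and $\mathbb E W_+\log2\le\Lambda+\log2$. Also, $W_+$ is a function of $(Y,Y')$. With (12), these give
$$\Lambda\le H(N\mid W_+,Y')\le\Lambda+\log2.$$

Let $D=W_+-\lceil\log_2N\rceil\ge0$. For $j\ge1$, the event $D\ge j$ requires $W\ge j$ and $N\le2^{W-j}$. Given $(Y,Y')$, it has probability at most $2^{W-j}/(mA(Y'\mid Y))\le2^{1-j}$. Thus $\mathbb ED\le2$, and
$$H(W_+\mid N,Y')\le H(D)\le\log(27/4)<2.$$
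By the chain rule,
$$H(N\mid Y')=H(W_+\mid Y')+H(N\mid W_+,Y')-H(W_+\mid N,Y').$$
Hence $-\log2\le\Phi_m-F_A^{(m)}+H(W_+\mid Y')\le2$. Theorems 1 and 2 now give (8), since $\log2+1.414<2.11$.

**The bound through $M_A$.** Let $q$ be the output law and put $\iota=\log(A(Y'\mid Y)/q(Y'))$. Since $\mathbb E\iota=M_A$ and $\mathbb E(-\iota)_+\le\mathbb Ee^{-\iota}\le1$, we have $\mathbb E|\iota|\le M_A+2$. The integer $W'=W-\lceil\log_2(mq(Y'))\rceil$ satisfies $|W'|\le1+|\iota|/\log2$, so $1+\mathbb E|W'|\le5(1+M_A)$. Describing its sign and magnitude separately gives
$$H(W_+\mid Y')\le H(W')\le\log2+1+\log\big(5(1+M_A)\big).$$
The lower bound follows from (8), because $2.11+1+\log10<6$. The upper bound is (3). □

### A.7 Proof of Theorem 3

Apply (8) to the product channel, and write $\mathbf Y'$ for the output string. The truncated fresh budget is $\mathbb E\min\{\log m,S_n\}$, and
$$W=\lceil(\log m-S_n)/\log2\rceil.$$
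In the singular case $W$ is a function of $\mathbf Y'$, which proves (9).

Assume now that the channel is nonsingular. Constants below depend only on $(p,A)$. Let $\mathcal E=\{S_n<\log m\}=\{W\ge1\}$ and $\alpha=\Pr[\mathcal E]$. Then
$$0\le H(W_+\mid\mathbf Y')-\alpha H(W\mid\mathbf Y',\mathcal E)\le\log2,\tag{18}$$
where terms weighted by a null event are zero. It remains to estimate $\alpha H(W\mid\mathbf Y',\mathcal E)$.

**Upper estimate.** An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Here $\operatorname{Var}W\le Cn$ for every $m$. On any event $\mathcal F$ of probability $\beta>0$, we therefore have $\operatorname{Var}(W\mid\mathcal F)\le Cn/\beta$. Since $\beta\log(1/\beta)$ is bounded,
$$\beta H(W\mid\mathbf Y',\mathcal F)\le\frac\beta2\log n+O(1).\tag{19}$$

**Lower estimate.** By nonsingularity, there is an output $z_0$ of probability $q_0>0$ such that $\log A(z_0\mid Y)$ is not constant given $Y'=z_0$. Let $n_0$ count the occurrences of $z_0$ in $\mathbf Y'$. Given $\mathbf Y'$, the summands of $S_n$ are independent, and $n_0$ of them share a fixed nondegenerate law.

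By the Berry–Esseen theorem, the sum of those $n_0$ terms lies in any interval of length $\log2$ with probability at most $C/\sqrt{n_0+1}$. Adding the other independent terms preserves this bound. So it bounds every conditional atom of $W$. The binomial count satisfies $\mathbb E(n_0+1)^{-1}\le1/((n+1)q_0)$, and Jensen's inequality gives
$$H(W\mid\mathbf Y')\ge\tfrac12\,\mathbb E\log(n_0+1)-O(1)\ge\tfrac12\log n-O(1).$$
On the other hand,
$$H(W\mid\mathbf Y')\le\log2+\alpha H(W\mid\mathbf Y',\mathcal E)+(1-\alpha)H(W\mid\mathbf Y',\mathcal E^c).$$
Applying (19) to $\mathcal E^c$ shows that $\alpha H(W\mid\mathbf Y',\mathcal E)\ge\frac\alpha2\log n-O(1)$. Applying it to $\mathcal E$ gives the matching upper bound. With (18) and (8), this proves (9).

**Normal form.** Let $X_n=(S_n-nF_A)/\sqrt{nV}$. The summands are bounded, so the distribution function of $X_n$ differs from the normal one by $O(n^{-1/2})$, both uniformly (Berry–Esseen) and in $L^1(\mathbb R)$ (Esseen, 1958). The uniform estimate gives $\alpha=\Pr[\mathcal N\le\tau]+O(n^{-1/2})$. The $L^1$ estimate gives
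$$\mathbb E\min\{\log m,S_n\}=nF_A-\sqrt{nV}\int_\tau^\infty\Pr[X_n>x]\,dx=nF_A-\sqrt{nV}\;\mathbb E(\mathcal N-\tau)_++O(1).$$
Both hold uniformly in $\tau$. Substituting them in (9) proves (10). □
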